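# An ε ln ln(1/ε) Law for Neighboring Feasible Trajectories and Normality of the Maximum Principle at the Borderline of the Inward Pointing Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— To obtain linear Neighboring Feasible Trajectories (NFT) estimates at corners, Frankowska and Mazzola require that every outward or tangent velocity admit a strictly inward increment. We determine what is lost when tangent velocities are exempted. We consider bounded dynamics, Lipschitz in the state and satisfying the classical inward pointing condition, with a state constraint that is a polyhedron or a compact transversal intersection of $C^{1,1}$ sets. For dynamics Lipschitz in time, the optimal $W^{1,1}$ estimate has order $\varepsilon\ln\ln(1/\varepsilon)$. Exempting also the velocities of outward speed at most $\alpha$ gives a sharp scale joining this rate to the known rate $\varepsilon\ln(1/\varepsilon)$. When only tangent velocities are exempted, a concave time modulus $\omega$ guarantees normality of the maximum principle, or local Lipschitz continuity of the value function, if and only if $\int_0^1\omega(r)\,dr/(r\ln(e/r))<\infty$. Finally, we show that the NFT theorem announced by Frankowska and Mazzola in 2011 fails as stated for velocity sets that are only integrably bounded.**

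## I. INTRODUCTION

Consider a set-valued map $F:[0,1]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ and the differential inclusion
$$x'(t)\in F(t,x(t))\quad\text{a.e.},\tag{I.1}$$
under the state constraint
$$x(t)\in K:=\{x\mid h_i(x)\ge0,\ i=1,\dots,m\}.\tag{I.2}$$
Absolutely continuous solutions of (I.1) are called $F$-trajectories, and those satisfying (I.2) at all times are called *feasible*. We measure the constraint violation by
$$\Gamma(x):=\max_t\,\max\{0,-h_1(x(t)),\dots,-h_m(x(t))\}.$$
Given $x_0\in K$ and a locally Lipschitz function $g$, the Mayer problem is
$$\text{minimize }\{g(x(1))\mid x(\cdot)\text{ feasible},\ x(0)=x_0\}.\tag{I.3}$$
Its value function $V(t,y)$ is the infimum of $g(x(1))$ over feasible trajectories on $[t,1]$ starting at $y$, with $\inf\emptyset=+\infty$.

An NFT theorem bounds the distance from a trajectory $\hat x$, with $\hat x(0)\in K$ and $\Gamma(\hat x)\le\varepsilon$, to the feasible trajectories having the same initial state. Let $I(x)=\{i\mid h_i(x)=0\}$ and $\rho>0$. At points $x\in K$ with $I(x)\neq\emptyset$, and for all $t$, the classical inward pointing condition reads

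$(a)$ there is $w\in co\,F(t,x)$ with $\langle\nabla h_i(x),w\rangle\ge\rho$ for all $i\in I(x)$.

Bettiol, Bressan and Vinter [1] showed that $(a)$ does not give a linear $W^{1,1}$ estimate at a corner. The correct rate is $\varepsilon\ln(1/\varepsilon)$ for constant $F$ and convex cones [2], and for autonomous Lipschitz $F$ and compact convex sets [6]; see [4] for time dependent data. Linear $L^\infty$ estimates hold under $(a)$ when $F$ is Lipschitz [12], absolutely continuous [3] or of bounded variation [5] in time. They may fail when $F$ is merely continuous [3].

Frankowska and Mazzola [9] recovered the linear $W^{1,1}$ estimate by adding a second condition. For the set (I.2), and allowing $w$ in the convex hull, it takes the form

$(b)$ if $v\in F(t,x)$ and $\min_{i\in I(x)}\langle\nabla h_i(x),v\rangle\le0$, there is $w\in co\,F(t,x)$ with $\langle\nabla h_i(x),w-v\rangle\ge\rho$ for all $i\in I(x)$.

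They deduced normality of the maximum principle for $W^{1,1}$ local minimizers, Lipschitz continuity of $V$ and an optimal synthesis, for dynamics that are only continuous in time. Conditions of this type were developed further in [10], [11] and [8].

Condition $(b)$ applies also to tangent velocities, which to first order do not leave $K$. We ask whether this is needed. More generally, for $\alpha\in[0,1]$ we consider

$(b_\alpha)$ the requirement of $(b)$, imposed only when $\min_{i\in I(x)}\langle\nabla h_i(x),v\rangle<-\alpha$.

Thus $(b_0)$ differs from $(b)$ by one strict inequality. Set
$$\ell(r)=\ln\frac e{\max\{\alpha,r\}},\qquad \Lambda(\varepsilon)=1+\int_\varepsilon^1\frac{dr}{r\ell(r)}=1+\ln\ln\frac e{\max\{\alpha,\varepsilon\}}+\frac{\ln^+(\alpha/\varepsilon)}{\ln(e/\alpha)},\tag{I.4}$$
where the last term is zero if $\alpha=0$.

We work under Hypothesis (H) of Section II, which asks for bounded dynamics, Lipschitz in $x$, and a regular intersection of $C^{1,1}$ constraints. If $F$ is Lipschitz in time and $(a)$, $(b_\alpha)$ hold, we prove a $W^{1,1}$ estimate of order $\varepsilon\Lambda(\varepsilon)$, with constants independent of $\alpha$. An autonomous analytic system in a quadrant shows that this order is optimal (Section III). In particular, replacing $(b)$ by $(b_0)$ costs exactly a factor $\ln\ln(1/\varepsilon)$. To our knowledge this rate has not appeared before in NFT estimates.

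Both bounds are proved for a general time modulus. In Sections IV and V this gives the exact time regularity under which $(b_0)$ suffices for normality and for Lipschitz continuity of $V$. In Section VI the same example yields a counterexample to [9, Theorem 2.1], which was stated there without proof and allows unbounded velocities.

Our examples build on the zigzag of [1] and on the use of time dependent velocity sets in [1], [3]. The upper bound follows Ioffe's principle [14] that Ekeland's theorem turns bounds on multipliers into distance estimates. The main new step is the multiplier bound of Lemma 2.2.

## II. NFT THEOREM

Let $B$ be the closed unit ball and $d_K$ the distance to $K$. Clarke's tangent and normal cones are denoted by $C_K$ and $N_K$, and the total variation of a measure by $\|\cdot\|$.

**Hypothesis (H):** There are $M\ge1$, $r_0>0$ and a nondecreasing $\omega:(0,1]\to[0,2M]$ such that

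i) each $h_i$ is $C^1$, and $\nabla h_i$ is bounded by $M$ and $M$-Lipschitz;

ii) if $J\subset\{1,\dots,m\}$, $0\le r\le r_0$, $h_i(x)\ge-r$ for all $i$ and $h_i(x)\le r$ for $i\in J$, then some $z\in K$ satisfies $J\subset I(z)$ and $|z-x|\le Mr$;

iii) $F$ has closed nonempty values contained in $MB$, is measurable in $t$ and is $M$-Lipschitz in $x$;

iv) $F(t,x)\subset F(s,x)+\omega(|t-s|)B$ for all $x$ and $t\ne s$.

Define
$$\Omega(\varepsilon)=\int_\varepsilon^1\frac{\omega(r)}{r\ell(r)}\,dr.$$

**Remark:**

1. Assumption ii) holds for every nonempty polyhedron, by Hoffman's lemma [13]. By the inverse function theorem it also holds when $\{\min_ih_i\ge-r\}$ is compact for some $r>0$ and the active gradients are linearly independent at each point of $K$.
2. Assumption iv) is automatic for $\omega\equiv2M$, so measurable time dependence is included. The values of $F$ need not be convex.
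3. We have $\Gamma(x)\le M\max_td_K(x(t))$.

**Theorem 2.1:** (NFT) *Assume (H), $(a)$ and $(b_\alpha)$. There are $C,\kappa,\varepsilon_0>0$, depending only on $m,M,r_0,\rho$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ satisfy $\omega(\varepsilon)\le\varepsilon_0\ell(\varepsilon)$. For every $F$-trajectory $\hat x$ on $[\sigma,\tau]\subset[0,1]$ with $\hat x(\sigma)\in K$ and $\Gamma(\hat x)\le\varepsilon$, there is a feasible trajectory $x$ with $x(\sigma)=\hat x(\sigma)$ and*
$$\|x-\hat x\|_\infty\le C\varepsilon\,e^{\kappa\Omega(\varepsilon)},\qquad\|x'-\hat x'\|_{L^1}\le C\varepsilon\,\Lambda(\varepsilon)\,e^{\kappa\Omega(\varepsilon)}.\tag{II.1}$$

The restriction on $\omega(\varepsilon)$ holds for all small $\varepsilon$ if $\alpha=0$ or $\omega(0+)=0$. If $F$ is Lipschitz or Hölder in time, $\Omega$ is bounded. If $\alpha=0$ and $F$ is only measurable in time, the loss in (II.1) is at most a power of $\ln(1/\varepsilon)$. At the other end of the scale, $(b_1)$ is void after rescaling the $h_i$, and bounded $\Omega$ gives back the rate $\varepsilon\ln(1/\varepsilon)$ of [2], [4], [6].

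In the rest of this section, $C$ denotes constants depending only on $m,M,r_0,\rho$.

**Lemma 2.2:** *Under the assumptions of Theorem 2.1 there are $C,\kappa,\eta_0>0$, depending only on $m,M,r_0,\rho$, such that the following holds. Let $y$ be an $F$-trajectory on $[\sigma,\tau]$ with $y(\sigma)\in K$ and $\eta:=\Gamma(y)\in(0,\eta_0]$, and let $\beta\in[0,1]$. Let $\mu_i\ge0$ be finite measures supported in $\{t\mid h_i(y(t))=-\eta\}$, let $\zeta$ be a vector measure with $\|\zeta\|\le1$, and let $\xi\in L^1$. Put*
$$dP=\sum_i\nabla h_i(y)\,d\mu_i+d\zeta+\xi\,dt,\qquad q(t)=P((t,\tau]),\qquad H(t)=\max_{v\in F(t,y(t))}\langle q(t),v\rangle.$$
*Suppose that*
$$|\xi|\le2M(|q|+1),\qquad\langle q,y'\rangle\ge H-2M\beta\qquad\text{a.e.}\tag{II.2}$$
*Then $\sum_i\|\mu_i\|\le Ce^{\kappa\Omega(\eta)}(1+\beta\Lambda(\eta))$.*

*Proof:* Let $\mu=\sum_i\mu_i$ and $Q(t)=1+\mu((t,\tau])$. This function is nonincreasing and right continuous. By Gronwall's inequality, $|q|$, $|\xi|$ and $|H|$ are at most $CQ$. The functions $\psi_i=h_i(y)+\eta$ are nonnegative and $M^2$-Lipschitz, and $\psi_i$ vanishes on the support of $\mu_i$.

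We shall find $\delta\in(0,1]$ such that
$$Q(S+t_0)\le Ce^{\kappa\Omega(t_0)}\big(Q(T)+\beta\Lambda(t_0)\big)\tag{II.3}$$
whenever $[S,T]\subset[\sigma,\tau]$ and $\eta/(2M^2)\le t_0<T-S\le\delta$.

Translate time so that $S=0$. For $b\in[t_0,T]$ let
$$J(b)=\{i\mid\psi_i\text{ vanishes somewhere in }[0,b]\},\qquad R(b)=Q(T)+\sum_{i\notin J(b)}\mu_i((0,T]).$$
The sets $J(b)$ increase with $b$, and $R(b)$ depends only on $J(b)$. Moreover
$$Q(s)=R(b)+\sum_{i\in J(b)}\mu_i((s,T])\qquad\text{for }s\in[0,b].\tag{II.4}$$
In particular $1\le R(b)\le Q(b)$ and $R(T)=Q(T)$.

*Step 1. A large multiplier excludes fast outward motion.* We claim that, for $A$ large and $\delta$ small, on the set $\{s\in[0,b]\mid Q(s)\ge AR(b)\}$ we have
$$H(s)\ge\tfrac\rho2Q(s)\ \text{ everywhere},\qquad\psi_i'(s)\ge-\alpha-Cb\ \text{ a.e., for }i\in J(b).\tag{II.5}$$
The constants in Steps 1 and 2 do not depend on $A$ or $\delta$.

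Let $s$ belong to this set. For $A>1$, (II.4) shows that $J(b)\ne\emptyset$. By (H) ii) with $r=2M^2b$, there is $z\in K$ with $J(b)\subset I(z)$ and $|z-y(s)|\le Cb$. The definition of $q$ gives
$$\Big|q(s)-\sum_{i\in J(b)}\mu_i((s,T])\nabla h_i(z)\Big|\le CR(b)+C\delta Q(s)\le C(A^{-1}+\delta)Q(s).$$
Hence, by (II.4), every $d\in2MB$ with $\langle\nabla h_i(z),d\rangle\ge\rho$ for all $i\in J(b)$ satisfies
$$\langle q(s),d\rangle\ge\big(\rho-C(A^{-1}+\delta)\big)Q(s).\tag{II.6}$$
Take for $d$ the velocity given by $(a)$ at $(s,z)$. Since $F(s,\cdot)$ is Lipschitz, the first inequality in (II.5) follows.

Suppose also that $y'(s)\in F(s,y(s))$ and that (II.2) holds at $s$. Choose $v\in F(s,z)$ with $|v-y'(s)|\le Cb$. If $\langle\nabla h_i(z),v\rangle<-\alpha$ for some $i\in J(b)$, take $w$ from $(b_\alpha)$ and use (II.6) with $d=w-v$. This gives
$$2M\ge H(s)-\langle q(s),y'(s)\rangle\ge\langle q(s),w-v\rangle-C\delta Q(s)\ge\tfrac\rho2Q(s)\ge\tfrac\rho2A,$$
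which is false for $A$ large. Thus $\langle\nabla h_i(z),v\rangle\ge-\alpha$ for all $i\in J(b)$, and the second inequality follows.

*Step 2. Comparison of two time scales.* For a constant $c_1\in(0,1]$ define
$$\varphi(t)=t\big(1+c_1\max\{\alpha,t\}^{-1/2}\big).$$
If $t\le b\le\varphi(t)$, then $b\le2\sqrt t$, so $\alpha+Cb\le(1+2C)\max\{\alpha,t\}^{1/2}$. We can therefore fix $c_1$ so that, with the constant of (II.5),
$$(\alpha+Cb)(b-t)\le\tfrac\rho4t.\tag{II.7}$$
Set
$$W(t)=\inf_{[0,t]}H-\tfrac\rho4Q(t),\qquad Z(t,b)=\int_{(0,b]}\min\{r/t,1\}\,d|\zeta|(r)\le1.$$
We always have $W(t)\le CQ(t)$. By (II.5), $W(t)\ge\frac\rho4Q(t)$ if $t\le b$ and $Q(t)\ge AR(b)$.

Let $t_0\le t\le s\le b\le\min\{T,\varphi(t)\}$, and suppose that $Q\ge AR(b)$ on $[0,t]\cup[0,s)$. We claim that
$$W(t)\le H(s)-\tfrac\rho4Q(s)+CbQ(t)+C\omega(b)Q(s)+C\big(\beta+Z(t,b)\big).\tag{II.8}$$
Write $r\wedge t=\min\{r,t\}$. By (II.2) and Fubini's theorem,
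$$\int_0^tH\,dr\le2M\beta t+\int_0^t\langle q(s),y'(r)\rangle\,dr+\int_{(0,s]}\langle y(r\wedge t)-y(0),dP(r)\rangle.\tag{II.9}$$
By (H) iii) and iv), the first integral on the right is at most $tH(s)+Ct(\omega(b)+b)Q(s)$.

In the second integral, $\zeta$ contributes at most $MtZ(t,b)$. Since $Q$ is nonincreasing, $\xi$ contributes at most
$$C\int_0^s(r\wedge t)Q(r)\,dr\le Cb\int_0^tQ\,dr.$$
Now let $r\in(0,s]$ lie in the support of $\mu_i$. Then $i\in J(b)$ and, since $\psi_i(0)\ge0$,
$$\langle\nabla h_i(y(r)),y(r\wedge t)-y(0)\rangle\le\psi_i(r\wedge t)+Cb\,(r\wedge t).$$
If $r\le t$, then $\psi_i(r\wedge t)=0$. If $r>t$, then $\psi_i(r)=0$, (II.5) and (II.7) give $\psi_i(t)\le\rho t/4$. Also $\int_{(0,s]}(r\wedge t)\,d\mu\le\int_0^tQ\,dr$. So the measures $\mu_i$ together contribute at most
$$\tfrac\rho4t\big(Q(t)-Q(s)\big)+Cb\int_0^tQ\,dr.$$
Move the terms $Cb\int_0^tQ$ to the left side of (II.9). On $[0,t]$ we have $Q\le2H/\rho$, and hence, for small $\delta$,
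$$H-CbQ\ge(1-C'b)\inf_{[0,t]}H\ge\inf_{[0,t]}H-C''bQ(t).$$
Dividing by $t$ proves (II.8). Since $W(t)\ge\frac\rho4Q(t)$, after decreasing $\delta$ once more we also obtain
$$Q(t)\le CQ(s).\tag{II.10}$$
The numbers $A$, $\delta$ and $c_1$ are now fixed.

*Step 3. Iteration over the scales.* Define $t_{k+1}=\min\{T,\varphi(t_k)\}$ and stop at the first $N$ with $t_N=T$. For $k\le N-2$ we have $t_{k+1}\ge(1+c_1)t_k$. Since $\ell$ is nonincreasing, for these $k$ we also have
$$\int_{t_k}^{t_{k+1}}\frac{dr}{r\ell(r)}\ge\inf_{0<u\le1}\frac{\ln(1+c_1u^{-1/2})}{\ln(e/u)}>0.$$
Consequently
$$N\le C\Lambda(t_0),\qquad\sum_{k=1}^N\big(t_k+\omega(t_k)\big)\le C+C\Omega(t_0),\qquad\sum_{k=0}^{N-1}Z(t_k,t_{k+1})\le C.\tag{II.11}$$
For the last bound, fix $r$. The sum of $\min\{r/t_k,1\}$ over the $k$ with $t_{k+1}\ge r$ is at most $1+\sum_{l\ge0}(1+c_1)^{-l}$.

Call $k<N$ *regular* if $Q(t_{k+1})\ge AR(t_{k+1})$, and *singular* otherwise. The index $N-1$ is singular because $R(T)=Q(T)$.

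Let $k$ be regular, $t=t_k$ and $b=t_{k+1}$. Then (II.8) holds for all $s\in[t,b]$, while $W(t)\le H(s)-\frac\rho4Q(b)$ for $s\le t$. By (II.10), $Q(t)\le CQ(b)\le CW(b)$. Taking the infimum over $s\in[0,b]$ gives
$$W(t_k)\le\big(1+Ct_{k+1}+C\omega(t_{k+1})\big)W(t_{k+1})+C\big(\beta+Z(t_k,t_{k+1})\big).\tag{II.12}$$

Let $k$ be singular, and let $s$ be the first point of $[0,t_{k+1}]$ where $Q(s)\le AR(t_{k+1})$. Using monotonicity of $Q$ if $s\le t_k$, and (II.10) otherwise, we get
$$Q(t_k)\le CR(t_{k+1}).\tag{II.13}$$

Now take any $j<N$ and let $k\ge j$ be the first singular index. Let $j'\le N$ be the largest index with $J(t_{j'})=J(t_{k+1})$, so that $R(t_{k+1})=R(t_{j'})\le Q(t_{j'})$. Apply (II.12) to the indices $j,\dots,k-1$, if there are any, and then (II.13). By (II.11) and the comparison between $W$ and $Q$,
$$Q(t_j)\le Ce^{C\Omega(t_0)}\big(Q(t_{j'})+\beta\Lambda(t_0)\big).$$
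Start from $j=0$ and repeat this with $j'$ in place of $j$. Each repetition strictly enlarges $J(t_{j'})$, so we reach $j'=N$ in at most $m+1$ rounds. This proves (II.3).

*Step 4. Conclusion.* Let $\eta_0=\delta$. For $T\in[\sigma+\delta,\tau]$, (II.3) with $S=T-\delta$ and $t_0=\delta/2$ gives $Q(T-\delta/2)\le CQ(T)$. Since $Q(\tau)=1$, it follows that $Q(T_*)\le C$ for $T_*=\min\{\tau,\sigma+\delta\}$.

Let $t_0=\eta/(2M^2)$. Because $\psi_i(\sigma)\ge\eta$, no $\psi_i$ vanishes before $\sigma+2t_0$. Hence $\tau\ge\sigma+2t_0$ and $Q(\sigma+t_0)=1+\|\mu\|$. Apply (II.3) on $[\sigma,T_*]$, and note that $\Omega(t_0)\le\Omega(\eta)+C$ and $\Lambda(t_0)\le\Lambda(\eta)+C$. □

We use the extended Euler–Lagrange condition [16, Theorem 10.3.1] in the following form. Let $\bar X$ be a $W^{1,1}$ local minimizer of a $C^1$ cost $\Phi(X(\tau))$ subject to
$$X'\in\mathcal F(t,X),\qquad h(t,X(t))\le0,\qquad X(\sigma)\in\mathcal A.$$
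Here $\mathcal A$ is an affine subspace, $h$ is continuous and Lipschitz in $X$, and $\mathcal F$ has closed nonempty values and is measurable in $t$ and Lipschitz in $X$. Then there are $\lambda\ge0$, an absolutely continuous $p$ and a measure $\bar\mu\ge0$, not all zero, and a Borel function $\nu$, such that $\pi(t)=p(t)+\int_{[\sigma,t]}\nu\,d\bar\mu$ satisfies:

- $p(\sigma)$ is normal to $\mathcal A$, and $-\pi(\tau)=\lambda\nabla\Phi(\bar X(\tau))$;
- a.e., $p'(t)$ lies in the convex hull of the vectors $\xi$ for which $(\xi,\pi(t))$ is a limiting normal to the graph of $\mathcal F(t,\cdot)$ at $(\bar X(t),\bar X'(t))$;
- a.e., $\bar X'(t)$ maximizes $\langle\pi(t),\cdot\rangle$ on $\mathcal F(t,\bar X(t))$;
- $\bar\mu$-a.e., $\nu(t)$ lies in the convex hull of the limits of $\nabla_Xh$ along sequences tending to $(t,\bar X(t))$ on which $h>0$.

*Proof of Theorem 2.1:* We first halve the violation. Let $\varepsilon\le\eta_0$, $\beta=1/\Lambda(\varepsilon)$ and $L>0$. The $F$-trajectories starting at $\hat x(\sigma)$ form a complete space for the metric
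$$d(x,y)=\|x-y\|_\infty+\beta\|x'-y'\|_{L^1}.$$
By Ekeland's theorem [7], there is $y$ that minimizes $L\Gamma(\cdot)+d(\cdot,y)$ and satisfies $L\Gamma(y)+d(y,\hat x)\le L\Gamma(\hat x)$. Thus $\eta:=\Gamma(y)\le\varepsilon$ and $d(y,\hat x)\le L\varepsilon$.

Suppose that $\eta>\varepsilon/2$. Then $(y,\eta,0,0)$ is a local minimizer of $(Lz_1+z_2+\beta z_3)(\tau)$ over the arcs $(x,z_1,z_2,z_3)$ satisfying
$$x'\in F(t,x),\quad z_1'=z_2'=0,\quad z_3'=|x'-y'(t)|,\quad x(\sigma)=\hat x(\sigma),\quad z_3(\sigma)=0,$$
$$\max\big\{\max_i(-h_i(x))-z_1,\ |x-y(t)|-z_2\big\}\le0.$$
Apply the necessary conditions above. The vector $\nu(t)$ is a convex combination of the vectors $(-\nabla h_i(y(t)),-1,0,0)$ with $h_i(y(t))=-\eta$, and of a vector in $B\times\{(0,-1,0)\}$. A measurable choice of the weights splits $\bar\mu$ into corresponding measures $\mu_1,\dots,\mu_m$ and $\mu_0$.

The $z$-components of $p$ are constant. By the endpoint conditions they equal $(0,0,-\lambda\beta)$, and
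$$\sum_{i\ge1}\|\mu_i\|=\lambda L,\qquad\|\mu_0\|=\lambda.$$
The $x$-component $q$ of $\pi$ vanishes at $\tau$. The map $x\rightsquigarrow\{(v,|v-y'(t)|)\mid v\in F(t,x)\}$ is $2M$-Lipschitz, so $|p'|\le2M(|q|+\lambda\beta)$.

If $\lambda=0$, then $\bar\mu=0$ and Gronwall's inequality gives $p=0$, which is excluded. So we may take $\lambda=1$. The maximum condition then gives the second inequality in (II.2), and $q$ has the form required in Lemma 2.2, with $\zeta$ coming from $\mu_0$. Since $\eta>\varepsilon/2$, the lemma yields $L\le C_1e^{\kappa\Omega(\varepsilon)}$ with $C_1$ independent of $L$.

Choosing $L=2C_1e^{\kappa\Omega(\varepsilon)}$, we therefore obtain a trajectory $y$ with
$$\Gamma(y)\le\varepsilon/2,\qquad\|y-\hat x\|_\infty\le L\varepsilon,\qquad\|y'-\hat x'\|_{L^1}\le L\varepsilon\Lambda(\varepsilon).$$
Repeat this with $2^{-j}\varepsilon$ in place of $\varepsilon$, for $j=1,2,\dots$. Take $\varepsilon_0=\min\{\eta_0,1/(2\kappa)\}$. Since $\omega/\ell$ is nondecreasing,
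$$e^{\kappa\Omega(2^{-j}\varepsilon)}\le2^{j/2}e^{\kappa\Omega(\varepsilon)},\qquad\Lambda(2^{-j}\varepsilon)\le\Lambda(\varepsilon)+j.$$
The corrections are thus summable in $W^{1,1}$. Their limit is a feasible trajectory satisfying (II.1). □

## III. SHARPNESS OF THE ESTIMATES

Let $K=\mathbb R_+^2$, $h_i(x)=x_i$ and $\theta(x)=\tanh(x_1+x_2)$. For a function $\chi$ with values in $[1,2]$, consider the control system
$$x_1'=\tfrac12+\big(\tfrac12+\alpha+\theta(x)\big)u,\qquad x_2'=\frac{1-x_1'}{\chi(t)},\qquad u\in[-1,1].\tag{III.1}$$
Its right-hand side is bounded by $5$ and is $2$-Lipschitz in $x$. With $c(t)=(1,\chi(t))$, its velocity set at $x\in K$ is
$$F(t,x)=\{v\mid\langle c(t),v\rangle=1,\ \ c_l(t)v_l\ge-\alpha-\theta(x)\text{ for }l=1,2\}.$$
The control $u=0$ gives $(a)$ with $\rho=1/4$. It also gives $(b)$ at every boundary point other than the origin, since only one constraint is active there. At the origin $(b_\alpha)$ is void. When $\alpha=0$, condition $(b)$ fails only at the origin, and only for the two tangent velocities $u=\pm1$.

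**Theorem 3.1:** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\in[0,1]$ and let $\omega:(0,1]\to[0,1]$ be concave and nondecreasing. Then $\chi$ can be chosen so that (III.1) satisfies (H) with the modulus $\omega$, and so that the following holds. For each $\varepsilon\in(0,1]$ there is a trajectory $\hat x$ on some $[\sigma,1]$, with $\hat x(\sigma)=0$ and $\Gamma(\hat x)\le\varepsilon$, such that every feasible $x$ with $x(\sigma)=0$ satisfies*
$$\|x-\hat x\|_\infty\ge\varepsilon\big(c_0e^{c_0\Omega(\varepsilon)}-1\big),\qquad\|x'-\hat x'\|_{L^1}\ge\varepsilon\big(c_0\Lambda(\varepsilon)-2\big).$$
*If $\omega=0$, then $\chi\equiv1$ and the system is autonomous and analytic.*

Thus the factor $\Lambda$ in (II.1) is optimal, and the $L^\infty$ estimate is optimal for every such $\omega$, up to the constants $C$ and $\kappa$.

*Proof: Step 1. The coefficient.* Put
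$$\tau_1=\tfrac12,\qquad\tau_{k+1}=\tau_k\max\{\alpha,\tau_k\}/1000.$$
Then
$$\int_{\tau_{k+1}}^{\tau_k}\frac{dr}{r\ell(r)}\le\frac{\ln(\tau_k/\tau_{k+1})}{\ell(\tau_k)}\le7.\tag{III.2}$$
For odd $k\ge3$, let $\chi_k$ be the trapezoidal function that rises linearly from $0$ to $\omega(\tau_k)/6$ on $[\tau_k/2,\tau_k]$, stays constant until $\tau_{k-1}/2$, and falls linearly to $0$ on $[\tau_{k-1}/2,\tau_{k-1}]$. It vanishes elsewhere. These functions have disjoint supports, and we set $\chi=1+\sup_k\chi_k$. By concavity and monotonicity of $\omega$,
$$|\chi_k(t)-\chi_k(s)|\le\tfrac13\omega(\tau_k)\min\{1,|t-s|/\tau_k\}\le\tfrac13\omega(|t-s|).$$
The last bound also holds for $\chi$. Since $|1-x_1'|\le3$, (H) iv) follows.

*Step 2. A trajectory that alternates between the faces.* We define $\bar x$ on $[0,2]$, with $\bar x(0)=0$. On $[\tau_{k+1},\tau_k]$, let $(i,j)=(1,2)$ if $k$ is odd and $(i,j)=(2,1)$ if $k$ is even. The coordinate $\bar x_i$ equals a number $r_{k+1}$ until $\tau_k/4$, decreases linearly to $0$ on $[\tau_k/4,\tau_k/2]$, and vanishes on $[\tau_k/2,\tau_k]$. The coordinate $\bar x_j$ starts from $0$ and is determined by $\langle c,\bar x'\rangle=1$. On $[\tau_1,2]$ we take $\bar x'=(\frac12,\frac12)$.

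Continuity of $\bar x$ requires $r_k=A_k+B_kr_{k+1}$. Here $A_k=\int_{\tau_{k+1}}^{\tau_k}dt/c_j\in(0,\tau_k]$, and $B_k\in(0,2]$ is the mean of $c_i/c_j$ over $[\tau_k/4,\tau_k/2]$. A solution is
$$r_k=A_k+B_kA_{k+1}+B_kB_{k+1}A_{k+2}+\dots\in(0,2\tau_k].$$
With this choice, $\bar x_j'\ge\frac12$ and $0\ge\bar x_i'\ge-0.008\max\{\alpha,\tau_k\}$, and $\bar x_i'$ vanishes for $t<\tau_k/4$. Hence
$$\bar x_1(t)+\bar x_2(t)\ge t/4,\tag{III.3}$$
and $c_l\bar x_l'\ge-\alpha-t/10$ for $l=1,2$. By (III.3), $\theta(\bar x(t))\ge t/5$ on $[0,2]$. Therefore
$$c_l(t)\bar x_l'(t)\ge\frac t{10}-\alpha-\theta(\bar x(t))\quad\text{a.e.},\qquad l=1,2.\tag{III.4}$$
So $\bar x$ is a feasible trajectory, $|\bar x(t)|\le5t$, and its control satisfies $|\bar u|<1$ a.e.

*Step 3. A monotone quantity.* On $(0,1]$ define
$$E(t)=\exp\int_t^1\frac{(\chi')^+}{\chi}\,ds,\qquad\bar q(t)=E(t)c(t).$$
Then $\bar q(1)=(1,1)$, $\bar q_1'=-E(\chi')^+/\chi$ and $\bar q_2'=-E(\chi')^-$. The function $\chi$ increases only where $\bar x_1=0$, and decreases only where $\bar x_2=0$. Thus $\bar q_l'\le0$, and $\bar q_l'=0$ a.e. on $\{\bar x_l>0\}$.

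Let $x$ be any feasible trajectory and $D=x-\bar x$. Since $\langle c,D'\rangle=0$,
$$\frac d{dt}\langle\bar q,D\rangle=\bar q_1'x_1+\bar q_2'x_2\le0.\tag{III.5}$$
If $x(\sigma)=0$ for some $\sigma>0$, then (III.3) gives
$$\langle\bar q(t),D(t)\rangle\le-\sigma E(\sigma)/4\qquad\text{for }t\in[\sigma,1].\tag{III.6}$$

Let $N$ be the number of indices $k$ with $\tau_k\ge\sigma$, and let $\Sigma$ be the sum of $\omega(\tau_k)$ over the odd $k\in[3,N-1]$. By (III.2),
$$\Lambda(\sigma)\le2+7N,\qquad\Omega(\sigma)\le22+14\Sigma.$$
Each of these odd $k$ contributes a factor $1+\omega(\tau_k)/6$ to $E(\sigma)$, so $\ln E(\sigma)\ge\Sigma/12$. Every such factor is at most $7/6$. Hence
$$E(\sigma)\ge e^{(\Omega(\sigma)-22)/168},\qquad E(\tau_k)\le(7/6)^k.\tag{III.7}$$

*Step 4. The lower bounds.* Let $\sigma=\varepsilon/40$, and let $\hat x$ start from $\hat x(\sigma)=0$ with the control $\bar u$. By Gronwall's inequality, $\|\hat x-\bar x\|_\infty$ and $\|\hat x'-\bar x'\|_{L^1}$ are at most $5e^2\sigma\le\varepsilon$. In particular $\Gamma(\hat x)\le\varepsilon$.

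Let $x$ be feasible with $x(\sigma)=0$. By (III.6), $|D(1)|\ge\sigma E(\sigma)/6$. Together with (III.7), this gives the first bound.

For $k\le N$, (III.6) and $E(\tau_k)\le E(\sigma)$ give $\langle c(\tau_k),D(\tau_k)\rangle\le-\sigma/4$. If $k$ is odd, then $D_1(\tau_k)=x_1(\tau_k)\ge0$. If $k$ is even, then $D_2(\tau_k)\ge0$, and so $D_1(\tau_k)\le-\sigma/4$. Therefore
$$\|D'\|_{L^1}\ge(N-1)\sigma/4\ge(\Lambda(\sigma)-9)\sigma/28,$$
which gives the second bound. □

## IV. NORMAL MAXIMUM PRINCIPLE

From now on $\alpha=0$. Then $\Omega$ is bounded exactly when
$$\int_0^1\frac{\omega(r)}{r\ln(e/r)}\,dr<\infty.\tag{IV.1}$$
This is weaker than Dini's condition. It holds for $\omega(r)=(\ln(e/r))^{-s}$ with any $s>0$, and fails when $\omega(r)$ has order $1/\ln\ln(1/r)$.

Let $F(t,x)=f(t,x,U)$, where $U$ is a compact subset of a Euclidean space, $f$ is continuous and $f(t,\cdot,u)$ is $M$-Lipschitz. Set $\mathcal H(t,x,p,u)=\langle p,f(t,x,u)\rangle$, and let $\partial^C$ denote Clarke's gradient. A feasible pair $(\bar x,\bar u)$ satisfies the *normal maximum principle* if there are a finite measure $\mu\ge0$, a Borel function $\nu$ with $\nu(t)\in N_K(\bar x(t))\cap B$ $\mu$-a.e., and an absolutely continuous $p$, such that $\pi(t)=p(t)+\int_{[0,t]}\nu\,d\mu$ satisfies
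$$-p'\in\partial_x^C\mathcal H(t,\bar x,\pi,\bar u),\quad\mathcal H(t,\bar x,\pi,\bar u)=\max_{u\in U}\mathcal H(t,\bar x,\pi,u)\ \text{ a.e.},\qquad-\pi(1)\in\partial^Cg(\bar x(1)).\tag{IV.2}$$

**Theorem 4.1:** *i) Let $F=f(\cdot,\cdot,U)$ be as above, and assume (H), $(a)$, $(b_0)$ and (IV.1). Then every $W^{1,1}$ local minimizer of (I.3) satisfies the normal maximum principle.*

*ii) Let $\omega:(0,1]\to[0,1]$ be concave and nondecreasing, with $\omega(0+)=0$, and suppose that (IV.1) fails. Then there is a problem satisfying all the other assumptions of i), with $K=\mathbb R^2_+$ and a linear cost, having a global minimizer that does not satisfy the normal maximum principle.*

*Proof:* i) We use exact penalization, as in [15] and [9]. Let $x$ be a trajectory from $x_0$ that is $W^{1,1}$-close to the minimizer $\bar x$, with $\Gamma(x)>0$. Theorem 2.1 gives a feasible $\tilde x$ with
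$$\|\tilde x-x\|_\infty\le C\Gamma(x),\qquad\|\tilde x'-x'\|_{L^1}\le C\Gamma(x)\Lambda(\Gamma(x)).$$
The second bound keeps $\tilde x$ in the neighborhood where $\bar x$ is optimal. The first then gives, for some $L>0$,
$$g(\bar x(1))\le g(x(1))+L\max_td_K(x(t)).$$
This also holds when $\Gamma(x)=0$. Hence $(\bar x,0,\bar u)$ is a $W^{1,1}$ local minimizer of $g(x(1))+Lz(1)$ for the system augmented by $z'=0$, with $z(0)$ free and the constraint $d_K(x)\le z$.

For this problem the nonsmooth maximum principle [16, Theorem 9.3.1] gives $(\lambda,p,\mu)\ne0$, with $\lambda\geq0$, and $\nu\in\partial^Cd_K(\bar x)\subset N_K(\bar x)\cap B$. They satisfy (IV.2) with $\lambda\partial^Cg$ in place of $\partial^Cg$, and the conditions on $z$ give $\|\mu\|=\lambda L$. If $\lambda=0$, then $\mu=0$ and, by Gronwall's inequality, $p=0$. So $\lambda>0$, and we divide by $\lambda$.

ii) Take the system of Theorem 3.1, which is continuous because $\omega(0+)=0$. Let $x_0=0$ and $g(x)=-x_1-x_2$. For any feasible $x$ from $x_0$, (III.5) and (III.7) give
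$$g(\bar x(1))-g(x(1))\le\langle\bar q(\tau_k),D(\tau_k)\rangle\le C(7/6)^k\tau_k\to0.$$
Thus $\bar x$ is a global minimizer.

Suppose that (IV.2) holds. Then $\pi(1)=(1,1)$. Since $|\bar u|<1$, the maximum condition forces $\pi_2=\chi\pi_1$ a.e., and hence on all of $(0,1]$ by right continuity. It follows that $\mathcal H(t,x,\pi,\bar u)=\pi_1$ does not depend on $x$, so $p$ is constant.

Consequently $\pi_l$ is locally constant on $\{\bar x_l>0\}$, and so is $\bar q_l$. By (III.3), these two relatively open sets cover $(0,1]$. The common ratio $\pi_1/\bar q_1=\pi_2/\bar q_2$ is therefore constant, and $\pi=\bar q$ on $(0,1]$. But $\pi$ is bounded, whereas $\bar q$ is unbounded by (III.7). □

In particular, tangent velocities cannot be exempted in [9, Theorem 3.1], where $f$ is only assumed continuous in time.

## V. OPTIMAL SYNTHESIS

For $t<1$ and $V(t,x)$ finite, define
$$D_\uparrow V(t,x)(1,v)=\liminf_{s\to0+,\ v'\to v}\frac{V(t+s,x+sv')-V(t,x)}s,$$
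$$G(t,x)=\{v\in F(t,x)\mid D_\uparrow V(t,x)(1,v)\le0\}.$$

**Theorem 5.1:** *i) Assume (H), $(a)$, $(b_0)$ and (IV.1). Then $V$ is locally Lipschitz on $[0,1]\times K$. A feasible trajectory from $x_0$ is optimal for (I.3) if and only if $x'(t)\in G(t,x(t))$ a.e.*

*ii) For the problem of Theorem 4.1 ii), $V$ is not Lipschitz on any neighborhood of $(0,0)$ in $[0,1]\times K$.*

*Proof:* i) Applying Theorem 2.1 on consecutive short intervals produces a feasible trajectory from every point of $[0,1]\times K$, so $V$ is finite there.

Let $y_1,y_2\in K$ be close, and take a feasible trajectory from $(t,y_1)$. Filippov's theorem gives a trajectory from $(t,y_2)$ at uniform distance $O(|y_1-y_2|)$ from it. By the first estimate in (II.1), the latter may be taken feasible. Thus $V(t,\cdot)$ is locally Lipschitz, uniformly in $t$. Lipschitz continuity in time follows from the dynamic programming principle and the boundedness of $F$.

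The characterization now follows as in [9, Theorem 4.2]. Along a feasible trajectory, $t\mapsto V(t,x(t))$ is Lipschitz and nondecreasing, with derivative $D_\uparrow V(t,x(t))(1,x'(t))$ a.e. The trajectory is optimal exactly when this function is constant.

ii) By (III.6), $V(\sigma,0)-V(\sigma,\bar x(\sigma))\ge\sigma E(\sigma)/4$. On the other hand $|\bar x(\sigma)|\le5\sigma$, and $E(\sigma)\to\infty$ as $\sigma\to0$. □

## VI. UNBOUNDED VELOCITY SETS

We recall the assumptions of [9, Theorem 2.1]. The set $K$ is closed, with $\operatorname{Int}C_K(x)\ne\emptyset$ on $\partial K$. The map $F$ has closed nonempty values and satisfies the following:

- $F$ is measurable in $t$ and upper semicontinuous at the points of $[0,1]\times\partial K$. For a.e. $t$ it has linear growth and is locally Lipschitz in $x$, with constants integrable in $t$.
- For all $(t,x)\in[0,1]\times\partial K$ and $v\in F(t,x)\setminus\operatorname{Int}C_K(x)$, there is $w\in\operatorname{Liminf}_{(s,y)\to(t,x)}F(s,y)$ with $|w-v|\le M$, such that $\langle n,w\rangle\le-\rho$ and $\langle n,w-v\rangle\le-\rho$ for all unit $n\in N_K(x)$. The constants $M,\rho>0$ are uniform for $x$ in bounded sets.

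The stated conclusion is a linear $W^{1,1}$ estimate. From it are deduced the locally Lipschitz dependence, in $W^{1,1}$, of the set of feasible trajectories on the initial state [9, Corollary 2.2], and the local Lipschitz continuity of $V$ [9, Theorem 4.1].

These assumptions ask nothing of velocities in $\operatorname{Int}C_K(x)$, however close to tangent they are. For bounded $F$, such velocities accumulate at a tangent one, to which the second assumption applies. For unbounded $F$ they can escape to infinity.

**Theorem 6.1:** *Let $K=\mathbb R_+^2\times\mathbb R$.*

*i) Let $\gamma:(0,1]\to[1,\infty)$ be any continuous, nonincreasing, integrable function with $\gamma(0+)=\infty$. There is a map $\tilde F$ satisfying the assumptions above, $2$-Lipschitz in $x$ and bounded by $5+\gamma(t)$ for $t>0$, for which the conclusions of [9, Theorem 2.1 and Corollary 2.2] fail.*

*ii) For one such $\gamma$, there are a map $\tilde F$ satisfying the same assumptions and bounds, and a linear cost, such that the functions $V(t,\cdot)$ have no common Lipschitz constant near $(t,x)=(0,0)$.*

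*Proof:* Take $\chi$, $\bar x$ and $E$ from Section III with $\alpha=0$. Let $F_*(t,x)\subset[-2,2]^2$ be the velocity set of (III.1) with $\theta(x)$ replaced by $\theta(x)-t/10$. By (III.4), $\bar x$ is an $F_*$-trajectory. Let $Y=[-2,2]^2\cup\{(3,3)\}$ and define
$$\tilde F(t,x)=\big(F_*(t,x)\times\{\gamma(t)\}\big)\cup\big(Y\times[0,\gamma(t)/2]\big)\quad(t>0),\qquad\tilde F(0,x)=Y\times[0,\infty).$$
We call the two parts of the union the upper and the lower velocities, and count the elements of $\tilde F(0,x)$ as lower.

For $t>0$ the map $\tilde F$ is continuous with compact values. All its values lie in $\tilde F(0,x)$, so it is upper semicontinuous at $t=0$. Since $\gamma(0+)=\infty$, it is also lower semicontinuous there. Thus the lower limit equals $\tilde F(t,x)$ everywhere.

The inward pointing assumption holds with $\rho=1/4$ and $M=8$. For a lower velocity $v\notin\operatorname{Int}C_K(x)$, take $w=(3,3,v_3)$. On the edge $x_1=x_2=0$, every upper velocity has $c_lv_l\ge t/10>0$ for $l=1,2$, and so lies in $\operatorname{Int}C_K(x)$. At the other boundary points only one constraint is active, and the upper velocity with $u=0$ serves as $w$.

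i) Take $\omega=0$, so that $\chi\equiv1$. For small $\sigma>0$, (III.4) shows that
$$y(t)=\Big(\bar x(t+\sigma),\int_0^t\gamma\,ds\Big)$$
is a feasible $\tilde F$-trajectory on $[0,1]$, and $|y(0)|\le5\sigma$. The trajectory from the origin with the same control is within $O(\sigma)$ of $y$ in $W^{1,1}$. So either conclusion of [9] would give a constant $L$ and, for all small $\sigma$, a feasible $x$ with $x(0)=0$ and $\|x'-y'\|_{L^1}\le L\sigma$.

Fix $t_*>0$ with $\gamma(t_*)\ge80L$. Whenever $x'$ is a lower velocity, $|x_3'-y_3'|\ge\gamma/2$. The set of such times in $[0,t_*]$ therefore has measure at most $\sigma/40$.

Put $D=x-y$. On $[0,t_*]$, the derivative of $D_1+D_2$ is at most $5$ on that set and vanishes off it. By (III.3), $D_1+D_2\le-\sigma/8$ on $[0,t_*]$. Hence, at the times $\tau_k-\sigma\in[0,t_*]$, we have $D_1\ge0$ for odd $k$ and $D_1\le-\sigma/8$ for even $k$. The number of these times tends to infinity as $\sigma\to0$. This contradicts $\|D'\|_{L^1}\le L\sigma$.

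ii) Take $\omega\equiv1$ and $\gamma=16E$. By (III.7), $\gamma$ is unbounded and integrable. Let $g(x)=-x_1-x_2-x_3$ and $y(t)=(\bar x(t),\int_\sigma^t\gamma\,ds)$ on $[\sigma,1]$.

The scalar product of $(\bar q,1)$ with any upper velocity equals $E+\gamma=17E$. With a lower velocity it is at most $9E+\gamma/2=17E$. So, as in (III.5), $\langle(\bar q,1),x-y\rangle$ is nonincreasing for every feasible $x$. It follows that
$$V(\sigma,0)-V(\sigma,y(\sigma))\ge\sigma E(\sigma)/4,$$
while $|y(\sigma)|\le5\sigma$ and $E(\sigma)\to\infty$. □

Theorem 6.1 concerns the statement printed in [9]. It does not contradict the case of locally bounded $F$, which is the one used in [9, Theorem 3.1], and we make no claim about the later formulations in [10], [11].

## VII. CONCLUSIONS

Under (H) and the classical inward pointing condition, exempting tangent velocities from the condition of Frankowska and Mazzola costs exactly a factor $\ln\ln(1/\varepsilon)$ in the $W^{1,1}$ estimate, for dynamics Lipschitz in time. Exempting outward speeds up to $\alpha$ costs the factor (I.4). With only tangent velocities exempted, normality, Lipschitz continuity of the value function and the optimal synthesis persist under (IV.1). For the first two properties, this condition cannot be weakened among concave moduli. When the velocity sets are only integrably bounded, the pointwise form of the condition in [9] does not suffice for a linear estimate, even for an intersection of two half-spaces.
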